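# Steering Every Member of a Noisy Linear Ensemble to the Same Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Schrödinger bridge over an averaged system uses one parameter-independent control to prescribe the terminal law of the average of an ensemble of linear systems with common noise. We ask whether such a control can prescribe the law of every member. For uniformly ensemble controllable families with continuous coefficients, a stochastic feedforward control with almost surely finite energy does this exactly whenever the target has a lower semicontinuous density. For scalar states and $C^1$ coefficients, no other target is possible. We then determine how integrable the energy can be when the drift matrix is $A_0+\theta A_1$ with $A_1$ invertible, the input matrix is constant of full row rank, and the initial law has a moment of positive order. For a nondegenerate Gaussian target and each $c>0$, some such control has energy tail $O(r^{-c/\log\log r})$. Apart from at most one target, no such control has this tail for all $c$, and the expected energy is always infinite. The construction uses random polynomials that have prescribed Gaussian marginals and a degree with exponential tails.

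## 1. Introduction

A Schrödinger bridge carries a diffusion from one prescribed law to another with the least expected control energy [4, 5]. For a single linear system the problem was solved by Chen, Georgiou and Pavon [3]. Adu and Chen [1, 2] study the ensemble

$$dX(t,\theta)=\big(A(\theta)X(t,\theta)+B(\theta)u(t)\big)dt+\sqrt\epsilon\,B(\theta)\,dW(t),\qquad X(0,\theta)=x_0\sim\mu_0. \tag{1.1}$$

Here $\theta\in[0,1]$, $X(t,\theta)\in\mathbb R^d$, $\epsilon>0$, and $W$ is an $m$-dimensional Brownian motion independent of $x_0$. The input does not depend on $\theta$. They require the average $\int_0^1X(t_f,\theta)\,d\theta$ to have law $\mu_f$, in the spirit of averaged control [19], and they obtain a stochastic feedforward control.

Accordingly, a *control* will be a process $u$ that is progressively measurable for the augmented filtration $(\mathcal F_t)$ of $(x_0,W)$ and has energy

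$$\mathcal E=\tfrac12\int_0^{t_f}|u(t)|^2dt<\infty\quad\text{almost surely.}$$

If $\theta$ is an unknown parameter of one plant, the state observed at time $t_f$ is that of a single member, and the law of the average does not determine its law. This leads to the following problem.

**Problem 1.** Find a control such that $X(t_f,\theta)\sim\mu_f$ for every $\theta\in[0,1]$.

We call such a control *robust*. Two questions arise.

1. For which $\mu_f$ does a robust control exist?
2. How light can the tail of its energy be?

To see the difficulty, put $Z(t)=W(t)+\epsilon^{-1/2}\int_0^tu(s)\,ds$. Then

$$X(t_f,\theta)=e^{A(\theta)t_f}x_0+\sqrt\epsilon\int_0^{t_f}e^{A(\theta)(t_f-t)}B(\theta)\,dZ(t), \tag{1.2}$$

where the integral is defined pathwise by integration by parts. We write $Y(t_f,\theta)$ for the uncontrolled state, obtained with $Z=W$. When $A(\theta)=-\theta$ and $B=1$, the right side of (1.2) is an entire function of $\theta$ that tends to zero as $\theta\to+\infty$. It is never a nonzero constant. The members therefore cannot be sent to a common sample of $\mu_f$, and their errors must cancel in law.

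The earlier results closest to Problem 1 give approximate steering. Deterministic ensembles can be steered uniformly close to a target under polynomial approximation conditions [6, 9], whereas exact controllability fails by compactness [16]. Qi, Zlotnik and Li [13] steer the means of a stochastic ensemble by open-loop controls, which leave the covariances unchanged. Recent variants of the bridge treat an uncertain initial law [15] or constraints at many times [18]. We know of no work on Problem 1.

We answer the first question for uniformly ensemble controllable families with continuous coefficients. *Every lower semicontinuous density can be imposed exactly on all members.* When $d=1$ and the coefficients are $C^1$, this condition is also necessary.

We answer the second question for $A(\theta)=A_0+\theta A_1$ with $A_1$ invertible and $B$ constant of rank $d$. This class contains both examples of [2]. Suppose that $\mu_0$ has a moment of positive order and that $\mu_f$ is, for instance, a nondegenerate Gaussian. *For each $c$, some robust control satisfies $\mathbb P(\mathcal E>r)=O(r^{-c/\log\log r})$. No robust control satisfies this for all $c$, unless $\mu_f$ is the limit law of the uncontrolled state as $\theta\to\pm\infty$.* Outside that case, the robust version of the bridge problem is feasible but has infinite value.

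Section 2 treats existence. Section 3 constructs the random polynomials needed for the energy bound. Section 4 proves both sides of that bound. Section 5 returns to the examples of [2], and Section 6 lists open cases.

## 2. Robust Steering to a Lower Semicontinuous Density

In this section we assume uniform ensemble controllability in the following standard form [6, 9].

**(C)** The maps $A,B$ are continuous, and the columns of $A(\cdot)^kB(\cdot)$, $k\ge0$, span a dense subspace of $C([0,1];\mathbb R^d)$.

Under (C), the operator $\mathcal L_hv(\theta)=\int_0^he^{A(\theta)s}B(\theta)v(s)\,ds$ on $L^2([0,h];\mathbb R^m)$ has dense range for every $h>0$. Indeed, a vector measure that annihilates the range annihilates $e^{A(\cdot)s}B(\cdot)$ for $s\in[0,h]$, and hence every $A^kB$.

**Theorem 2.1.** *Assume (C), and let $\mu_0$ be arbitrary.*

*(i) If $\mu_f$ has a lower semicontinuous density $\rho_f:\mathbb R^d\to[0,\infty]$, then a robust control exists.*

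*(ii) If $d=1$, the maps $A,B$ are $C^1$, and a robust control exists, then $\mu_f$ has a lower semicontinuous density.*

**Remark 2.1.** In the setting of (ii), let $\mu_0$ be a point mass and let $\mu_f$ be uniform on a Cantor set of positive measure. This law has finite entropy relative to the Gaussian law of the uncontrolled average, so the averaged bridge problem has finite value. It has no lower semicontinuous density, so no robust control exists.

Our controls make random choices that must be independent of the current state of the whole ensemble. Tsirelson's example supplies them without enlarging the filtration.

**Lemma 2.1.** *For $0<t_1<t_f$, there are a bounded control on $[0,t_1]$ and an $\mathcal F_{t_1}$-measurable uniform random variable $U$ that is independent of $(x_0,Z|_{[0,t_1]})$.*

*Proof.* We use the following result of Tsirelson [17]; see [14, Chapter IX, §3]. There are a bounded progressive functional $b$ and a Borel functional $\Gamma$ on $C[0,t_1]$ such that, for every weak solution of $dw=b(t,w)dt+d\beta$ with $w(0)=0$, the variable $\Gamma(w)$ is uniform on $[0,1]$ and independent of the Brownian motion $\beta$.

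Take $u_1=-\sqrt\epsilon\,b(t,W_1)$ and set the other components to zero. By Girsanov's theorem, $Z_1$ is a Brownian motion under a measure $\mathbb Q\sim\mathbb P$ whose density depends only on $W_1$. Under $\mathbb Q$, the process $W_1$ solves Tsirelson's equation driven by $Z_1$. Thus $\Gamma(W_1)$ is uniform and independent of $S=(x_0,Z|_{[0,t_1]})$ under $\mathbb Q$.

By equivalence of the measures, the conditional distribution function $F(S,\cdot)$ of $\Gamma(W_1)$ under $\mathbb P$ is continuous. Put $U=F(S,\Gamma(W_1))$. ∎

With $h=t_f-t_1$, the random curve $x^\circ(\theta)=e^{A(\theta)h}X(t_1,\theta)$ is then independent of $U$. We split $U$ into a sequence of independent uniform variables whenever needed.

### 2.1. Proof of Theorem 2.1

For (i), we repeatedly remove half of the remaining mass from a uniform law on a cube. A similar exhaustion appears in the Bernoulli factory of Keane and O'Brien [7].

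Apply Lemma 2.1 with $t_1=t_f/2$. Call a family of terminal laws *attainable* if it is produced by a control on $[t_1,t_f]$ built from $x^\circ$, $U$ and the increments of $W$ after $t_1$. Countable mixtures of attainable families are attainable, since part of $U$ can select the index.

**Step 1: tracking a curve.** Let $y$ be a random continuous curve generated from $U$, and let $\delta'>0$. We construct a control for which

$$X(t_f,\cdot)=y+\zeta,\qquad\|\zeta\|_\infty\le\delta'\quad\text{almost surely.} \tag{2.1}$$

Consider the taboo processes [8]

$$d\tilde Z_i=-\kappa\tan(\kappa\tilde Z_i)\,dt+dW_i,\qquad\tilde Z_i(t_1)=0.$$

Their scale density $\cos^{-2}(\kappa z)$ is not integrable at $\pm\pi/(2\kappa)$, so the strong solutions stay strictly between these points. The drift is continuous along each path and so has finite energy.

Use $\sqrt\epsilon$ times this drift as a control. By integration by parts, this control and the noise after $t_1$ together contribute at most $C/\kappa$ to (1.2), uniformly in $\theta$. Choose $\kappa$ with $C/\kappa\le\delta'/2$. Then add the input $v(t_f-t)$, where $v$ is the first element of a fixed dense sequence in $L^2$ with $\|x^\circ+\mathcal L_hv-y\|_\infty<\delta'/2$. This gives (2.1).

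**Step 2: a dominated family.** Fix a closed cube $Q$. Let $\mathcal D$ consist of the continuous functions $f:[0,1]\times Q\to(0,\infty)$ with $\int_Qf(\theta,x)dx=1$ for all $\theta$. We claim that each $f\in\mathcal D$ admits an attainable family of jointly continuous densities $\tilde f$, supported in $Q$, with $\tilde f\le\frac32f$.

Inverting the successive conditional distribution functions of $f(\theta,\cdot)$ gives the Knothe–Rosenblatt map, which is continuous in $\theta$. It produces a random continuous curve with marginals $f(\theta,\cdot)$. Contract this curve towards the centre of $Q$ by the factor $1-\tau$, and call the result $y$.

Choose $v_1,\dots,v_d$ so that the matrix $g=[\mathcal L_hv_1,\dots,\mathcal L_hv_d]$ satisfies $\|g(\theta)-I\|\le\frac12$ for all $\theta$. From an unused part of $U$, draw a vector $a$ with a continuous density supported in the unit ball. Add $\delta\sum_ia_iv_i(t_f-t)$ to the control of Step 1. The terminal state is $y+\zeta+\delta ga$. It has the jointly continuous density

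$$\tilde f(\theta,x)=\mathbb E\,k_\theta\big(x-y(\theta)-\zeta(\theta)\big),$$

where $k_\theta$ is the density of $\delta g(\theta)a$.

If $\zeta$ is replaced by zero, this expression is at most

$$(1-\tau)^{-d}\sup\{f(\theta,x'):x'\in Q,\ |x'-x|\le2\delta+\tau\operatorname{diam}Q\}.$$

Choose $\tau$ and then $\delta$ so small that this is at most $\frac54f(\theta,x)$ on $[0,1]\times Q$, and that the contracted cube has distance more than $3\delta$ from $\partial Q$. The kernels $k_\theta$ are uniformly equicontinuous. For sufficiently small $\delta'\le\delta$, the presence of $\zeta$ therefore changes the density by at most $\frac14\min f$ and keeps the support in $Q$. The claim follows.

**Step 3: exhaustion.** Set $f_0=1/|Q|$ and $f_{n+1}=2f_n-\tilde f_n$. Each $f_n$ lies in $\mathcal D$, and

$$f_0=\sum_{n<N}2^{-n-1}\tilde f_n+2^{-N}f_N.$$

The last term has mass $2^{-N}$ for every $\theta$. Hence the constant family of uniform laws on $Q$ is attainable.

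Now let $Q$ range over the closed dyadic cubes, and let $Q^+$ be the parent of $Q$. For almost every $x$,

$$\rho_f(x)=\sum_Q\Big(\inf_Q\rho_f-\inf_{Q^+}\rho_f\Big)\mathbf 1_Q(x).$$

Indeed, the sum telescopes. The infimum tends to $\rho_f(x)$ on small cubes by lower semicontinuity, and to zero on large cubes by integrability. Thus $\mu_f$ is a countable mixture of uniform laws on cubes, which proves (i).

**Step 4: necessity.** Under the hypotheses of (ii), the curve $y=X(t_f,\cdot)$ is $C^1$. By (C), the kernel $e^{A(\theta)s}B(\theta)$ depends on $\theta$. Hence there is an open interval $I\subset(0,1)$ on which

$$\int_0^{t_f}\big|\partial_\theta\big(e^{A(\theta)s}B(\theta)\big)\big|^2ds>0.$$

For $\theta\in I$, the derivative $\partial_\theta Y(t_f,\theta)$ is a nondegenerate Gaussian given $x_0$, so it is almost surely nonzero. Since $\mathcal E<\infty$ almost surely, the law of $(x_0,Z)$ is absolutely continuous with respect to that of $(x_0,W)$; this is [10, Theorem 7.4], applied given $x_0$. Therefore $\mathbb P(y'(\theta)=0)=0$ for $\theta\in I$.

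By Fubini's theorem and change of variables, the measure $\mu_f=|I|^{-1}\mathbb E\int_I\delta_{y(\theta)}d\theta$ has density

$$x\mapsto\frac1{|I|}\,\mathbb E\sum_{\theta\in I:\ y(\theta)=x,\ y'(\theta)\ne0}\frac1{|y'(\theta)|}.$$

Simple roots persist under small perturbations, so the sum is lower semicontinuous in $(y,x)\in C^1[0,1]\times\mathbb R$. Its expectation is lower semicontinuous in $x$ by Fatou's lemma. ∎

## 3. Random Polynomials with Gaussian Marginals

The preceding proof gives no estimate of the energy. In Section 4 the energy will be governed by the degree of a random polynomial in $\theta$, and this section constructs that polynomial. Time plays no role here. A holomorphic function is called *real* if it is real at real arguments, and the zero polynomial has degree zero.

**Theorem 3.1.** *For every $c>0$ there are $R>1$ and $C<\infty$ with the following property. Let $\xi,\sigma$ be real holomorphic functions near the disc $|\theta|\le R$, with $|\xi|\le1$ and $\frac12\le|\sigma|\le2$ on that disc. Then there is a random real polynomial $P$ such that*

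$$P(\theta)\sim\mathcal N\big(\xi(\theta),\sigma(\theta)^2\big)\quad\text{for all }\theta\in[0,1],\qquad\mathbb E\,e^{c\deg P}\le C.$$

*The law of $P$ can be chosen as a Borel function of $(\xi,\sigma)$.*

**Remark 3.1.** The closest statement we know is due to Nacu and Peres [12]. They simulate a coin whose bias is an analytic function of an unknown bias, using a number of tosses with exponential tails. There the probabilities depend on the parameter. Here one probability law must serve for all $\theta$, and all moments must be matched at once.

### 3.1. Proof of Theorem 3.1

We build the law of $P$ as a sum of positive measures, each correcting the error left by its predecessors. The errors decrease quadratically on shrinking domains, as in Moser's iteration [11].

A correction is naturally a signed measure. The mass added to make it positive creates a new error, whose moments have poles in $\theta$. We insert a polynomial factor $\psi$ that cancels these poles for all moments up to a high order. The remaining error can then be corrected with only a small loss of radius.

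We may assume $c\ge1$. After dividing $\sigma$ by $\sqrt2$, we have $\frac13\le|\sigma|\le2$, and we seek a probability measure on

$$\mathcal Y=\{y=(P-\xi)/\sigma:\ P\text{ a real polynomial}\}$$

under which $y(\theta)\sim\mathcal N(0,2)$. We put $\deg y=\deg P$. For a measure $M$ on curves, define

$$\widehat M(\theta,z)=e^{-z^2/2}\int e^{zy(\theta)}M(dy),\qquad\theta\in[0,1],\ z\in\mathbb C.$$

The goal is $\widehat M=e^{z^2/2}$. The map $y\mapsto(1+\phi_1)y+\phi_0$ acts on these transforms by

$$(\mathcal TG)(\theta,z)=\exp\big(\phi_0z+(\phi_1+\phi_1^2/2)z^2\big)\,G\big(\theta,(1+\phi_1)z\big).$$

Let $\gamma_v$ be the density of $\mathcal N(0,v)$. For real holomorphic $G$ on $\{|\theta|<r\}\times\mathbb C$, put

$$\|G\|_{r,\delta}=\sup|G(\theta,z)|\,e^{-\delta|z|^2}.$$

**Lemma 3.1.** *Let $0<\delta,\Delta\le\frac18$.*

*(a) If $H$ is real and entire with $|H(z)|\le C_0e^{\delta|z|^2}$, there is a real function $\check H$ with $|\check H|\le2C_0\gamma_{1+2\delta}$ and $e^{-z^2/2}\int e^{za}\check H(a)\,da=H(z)$.*

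*(b) Let $L\ge1$, and let $\phi_0,\phi_1$ be real holomorphic on $|\theta|<r$ and bounded by $\kappa\le\Delta/(10L)$. For integers $0\le j\le L$,*

$$\|z^{-j}\mathcal T(z^jG)\|_{r,\delta+\Delta}\le2\|G\|_{r,\delta},\qquad\|z^{-1}(\mathcal TG-G)\|_{r,\delta+\Delta}\le\frac{60\kappa}{\Delta}\|G\|_{r,\delta}.$$

*Proof.* For (a), put $\check H(a)=\frac1{2\pi i}\int_{i\mathbb R}e^{z^2/2-za}H(z)\,dz$. Moving the contour to $\operatorname{Re}z=a/(1+2\delta)$ gives

$$|\check H|\le C_0\sqrt{\tfrac{1+2\delta}{1-2\delta}}\;\gamma_{1+2\delta}.$$

Fourier inversion and analytic continuation give the identity.

The first bound in (b) follows from

$$|1+\phi_1|^j\le e^{\Delta/10},\quad|\phi_0z|\le\tfrac\Delta{10}(1+|z|^2),\quad|\phi_1+\phi_1^2/2|\le\tfrac\Delta5,\quad\delta|1+\phi_1|^2\le\delta+\tfrac\Delta{10}.$$

For $j=0$ it remains valid when $(\phi_0,\phi_1)$ is multiplied by a complex number $w$ with $|w|\le\Delta/(10\kappa)$. The Schwarz lemma in $w$ then bounds the norm of $\mathcal TG-G$ by $30\kappa\Delta^{-1}\|G\|_{r,\delta}$. This difference vanishes at $z=0$, so by the maximum principle division by $z$ costs a factor of at most $2$. ∎

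We now fix the parameters. Put $p=e^{-2c}$, $R_0=p^{-4}$ and $R=R_0e^{48c}$. For $\ell\ge1$, let

$$J_\ell=(\ell+1)^2,\qquad r_1=p^{-2},\quad r_{\ell+1}=r_\ell\,p^{2/J_\ell},\qquad\delta_\ell=\frac18-\frac1{16\ell},\qquad\eta_{\ell+1}=\eta_\ell^2.$$

Since $\sum2/J_\ell<2$, all $r_\ell$ exceed $1$. The errors allowed at stage $\ell$ form the set

$$\mathcal R_\ell=\big\{zG+z^{J_\ell}\tilde G:\ \|G\|_{R_0,\delta_\ell}\le\eta_\ell,\ \|\tilde G\|_{r_\ell,\delta_\ell}\le\eta_\ell\big\}.$$

Let $\xi_n,\sigma_n$ be the Taylor polynomials of degree $n$ at zero. The map

$$T_nQ=(\sigma_nQ+\xi_n-\xi)/\sigma$$

sends a polynomial $Q$ to an element of $\mathcal Y$ of degree at most $\deg Q+n$. It has the form $(1+\phi_1)Q+\phi_0$, and Cauchy's estimates give

$$|\phi_0|,\ |\phi_1|\le e^{-48cn}\qquad\text{for }|\theta|\le R_0. \tag{3.1}$$

Write $\mathcal T_n$ for its action on transforms.

**Proposition 3.1.** *There are $\eta_1\in(0,1)$ and real functions $\nu_\ell$ with $|\nu_\ell|\le2^{-\ell}\gamma_1$, depending only on $c$, for which the following holds. Put $N_\ell(z)=\int e^{za}\nu_\ell(a)\,da$. For every $\ell\ge1$ and $F\in\mathcal R_\ell$, there is a positive measure $M$ on $\mathcal Y$ such that*

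$$\int e^{c\deg y}M(dy)\le2^{-\ell},\qquad F+N_\ell-\widehat M\in\mathcal R_{\ell+1}.$$

*Proof.* Write $J=J_\ell$, $\eta=\eta_\ell$ and $r=r_{\ell+1}$. Set

$$L=8J,\quad\beta=\eta^{1/(4J)},\quad\Delta=\frac{\delta_{\ell+1}-\delta_\ell}6,\quad\delta=\delta_\ell+\Delta,\quad n_*=\Big\lceil\frac{\log(1/\eta)}{16c}\Big\rceil.$$

The letter $K$ denotes quantities, changing from line to line, that are bounded by $\exp(CJ^C)$ with $C$ depending only on $c$. For example, $(1+|z|)^{L+1}e^{|z|}\le Ke^{\Delta|z|^2/2}$.

Only finitely many such quantities occur, and $\log(1/\eta_\ell)$ grows geometrically in $\ell$. We can therefore fix $\eta_1$ so small that each of them satisfies

$$2^\ell K\le\eta^{-1/(8J)}\qquad\text{for all }\ell. \tag{3.2}$$

**Step 1: division.** Let $\mathcal T=\mathcal T_{n_*}$. By (3.1), the coefficients $\phi_0,\phi_1$ of $T_{n_*}$ and of its inverse affine map are at most $2\eta^3$. Lemma 3.1(b) gives

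$$\mathcal T^{-1}F=zG_1+z^JG_J,\qquad\|G_1\|_{R_0,\delta}\le2\eta,\quad\|G_J\|_{r_\ell,\delta}\le2\eta.$$

Use the variable $t=\theta/r$, and put

$$\psi(t)=\prod_{i=1}^L(1-pt^i).$$

For $j\in\{1,J\}$, the circle $|t|=p^{-1/(j-1/2)}$ lies inside the domain of $G_j$. On it we have $|pt^i|=p^{1-i/(j-1/2)}$, and the exponent has modulus at least $1/(2J)$. Hence $|1-pt^i|\ge1/(2J)$ and $|\psi|^{-j}\le K$ on this circle.

Integrating over the circle, define

$$H_{j,k}(z)=\frac1{2\pi i}\oint\frac{G_j(rw,z)}{\psi(w)^j}\frac{dw}{w^{k+1}},\qquad S_j(t,z)=\frac1{2\pi i}\oint\frac{G_j(rw,z)}{\psi(w)^j}\,\frac{\psi(w)^j-\psi(t)^j}{w-t}\,dw.$$

For $|t|<1$, Cauchy's formula gives

$$G_j=\psi^j\sum_{k\ge0}H_{j,k}\,t^k+S_j,\qquad|H_{j,k}(z)|\le K\eta\,p^{k/j}e^{\delta|z|^2}. \tag{3.3}$$

Here $S_j$ is a polynomial in $t$ of degree at most $L^3$, with coefficients bounded by $K\eta e^{\delta|z|^2}$.

**Step 2: producing the power series.** For $0\le i,b\le L$, let $\omega_i(b)$ be the $i$th derivative at zero of the Lagrange basis polynomial for the node $b$ among $0,\dots,L$. Then

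$$|\omega_i(b)|\le K,\qquad\sum_b\omega_i(b)\,b^k=i!\,\mathbf 1_{\{k=i\}}\quad(0\le k\le L). \tag{3.4}$$

Consider the polynomials

$$a+\beta\psi(t)t^n(b_0+b_1t),\qquad a\in\mathbb R,\quad n\ge0,\quad b_0,b_1\in\{0,\dots,L\}.$$

Let $M'$ be the measure on them whose density, with respect to Lebesgue measure in $a$ and counting measure in $(n,b_0,b_1)$, is

$$\eta^{1/2}p^n\gamma_{1+2\delta}(a)+\sum_{j\in\{1,J\}}\beta^{-j}\sum_{i=0}^{j-1}\omega_{j-i}(b_0)\,\omega_i(b_1)\,\check H_{j,jn+i}(a). \tag{3.5}$$

By (3.3) and Lemma 3.1(a), the second term has modulus at most $K\eta^{3/4}p^n\gamma_{1+2\delta}$. By (3.2) it is dominated by the first term, so $M'$ is positive.

Integration in $a$ gives

$$\widehat M'=\sum_{n,b_0,b_1}w_{n,b}(z)\exp\big(\beta z\psi(t)t^n(b_0+b_1t)\big).$$

The weight $w_{n,b}$ is (3.5) with $\gamma_{1+2\delta}$ replaced by $e^{\delta z^2}$ and $\check H$ replaced by $H$. In particular $|w_{n,b}|\le2\eta^{1/2}p^ne^{\delta|z|^2}$.

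Replace each exponential by its Taylor polynomial of degree $L$. For $|t|<1$ its argument has modulus at most $K\beta|z|\le|z|$. Since $\beta^L=\eta^2$ and $J_{\ell+1}\le L$, the total error has the form

$$z^{J_{\ell+1}}E,\qquad\|E\|_{r,\delta+\Delta}\le K\eta^{5/2}.$$

After this replacement, (3.4) shows that the second term of (3.5) contributes

$$\sum_j\sum_{n\ge0}\sum_{i<j}z^j\psi^jt^{jn+i}H_{j,jn+i}=\mathcal T^{-1}F-\sum_jz^jS_j.$$

The first term of (3.5) contributes

$$\eta^{1/2}e^{\delta z^2}\sum_{k=0}^L\frac{(\beta z)^k}{k!}\,\frac{\psi(t)^k}{1-pt^k}\sum_{b_0,b_1}(b_0+b_1t)^k.$$

The summand with $k=0$ is $N'(z)=\eta^{1/2}(L+1)^2(1-p)^{-1}e^{\delta z^2}$. For $k\ge1$, the factor $1-pt^k$ divides $\psi$, so the summand is a polynomial in $t$ of degree at most $L^3$.

Writing these polynomials in the basis $\tau_k(\theta)=\frac12(\theta/R)^k$, we obtain

$$\widehat M'=\mathcal T^{-1}F+N'+z\sum_{k=0}^{L^3}\Pi_k(z)\tau_k(\theta)+z^{J_{\ell+1}}E, \tag{3.6}$$

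where the $\Pi_k$ are real and entire, and $|\Pi_k(z)|\le K\eta^{1/2}e^{(\delta+\Delta)|z|^2}$.

**Step 3: cancelling the polynomial.** Let $s_k$ be the Taylor polynomial of degree $n_*$ of $\sqrt{1-\tau_k^2}$, and put $q_k=\tau_k^2+s_k^2$. Cauchy's estimates give $|q_k-1|\le\eta^3$ for $|\theta|\le R_0$. Set

$$v=2\Delta,\qquad\delta'=\delta+2\Delta,\qquad H_k(z)=-v^{-1}\Pi_k(z)e^{-\Delta z^2}.$$

For $0\le k\le L^3$, give the polynomials $a+b_1\tau_k+b_2s_k$, with $(a,b_1,b_2)\in\mathbb R^3$, the density

$$\big[\eta^{1/4}(1+b_1^2+b_2^2)\gamma_{1+2\delta'}(a)+b_1\check H_k(a)\big]\gamma_v(b_1)\gamma_v(b_2).$$

It is nonnegative because $|\check H_k|\le K\eta^{1/2}\gamma_{1+2\delta'}$. Let $M''$ be the sum of these measures. Gaussian integration gives

$$\widehat M''=\sum_k\Big[\eta^{1/4}(1+2v+v^2q_kz^2)e^{(\delta'+\Delta q_k)z^2}-z\Pi_k\tau_ke^{\Delta(q_k-1)z^2}\Big].$$

Replacing every $q_k$ by $1$ makes an error $zE'$ with $\|E'\|_{R_0,\delta+4\Delta}\le K\eta^3$. Adding (3.6), we find

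$$\widehat M'+\widehat M''=\mathcal T^{-1}F+N_\ell+zE'+z^{J_{\ell+1}}E, \tag{3.7}$$

where

$$N_\ell=N'+(L^3+1)\eta^{1/4}(1+2v+v^2z^2)e^{(\delta+3\Delta)z^2}.$$

This function does not depend on $F$, $\xi$ or $\sigma$. It is the Laplace transform of a linear combination $\nu_\ell$ of $\gamma_{2\delta}$, $\gamma_{2\delta+6\Delta}$ and the second derivative of the latter. Both variances lie in $[\frac18,\frac14]$, so $|\nu_\ell|\le K\eta^{1/4}\gamma_1\le2^{-\ell}\gamma_1$.

**Step 4: passing to $\mathcal Y$.** Let $M$ be the image of $M'+M''$ under $T_{n_*}$. By (3.7),

$$\widehat M-F-N_\ell=(\mathcal TN_\ell-N_\ell)+\mathcal T(zE')+\mathcal T(z^{J_{\ell+1}}E).$$

Since $\delta+5\Delta=\delta_{\ell+1}$, Lemma 3.1(b) shows that the right side equals $zG+z^{J_{\ell+1}}\tilde G$ with

$$\|G\|_{R_0,\delta_{\ell+1}}\le K\eta^3,\qquad\|\tilde G\|_{r,\delta_{\ell+1}}\le K\eta^{5/2}.$$

By (3.2), both bounds are at most $\eta^2=\eta_{\ell+1}$.

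It remains to count degrees. Level $n$ of $M'$ has mass at most $K\eta^{1/2}p^n$ and degree at most $n+L^2$. The measure $M''$ has mass at most $K\eta^{1/4}$ and degree at most $L^3+n_*$. The map $T_{n_*}$ adds at most $n_*$ to the degree. As $pe^c=e^{-c}<1$,

$$\int e^{c\deg y}M(dy)\le K\eta^{1/4}e^{2cn_*}\le K\eta^{1/8}\le2^{-\ell}.\qquad∎$$

*Proof of Theorem 3.1.* The function $f=\gamma_1-\sum_{\ell\ge1}\nu_\ell$ satisfies $0\le f\le2\gamma_1$. Put $n(a)=n_0+\lceil a^2/(4c)\rceil$, where $n_0\ge1$ is chosen below. Let $M_0$ be the image of $f(a)\gamma_1(a')\,da\,da'$ under $(a,a')\mapsto T_{n(a)}(a+a')$. Then

$$\int e^{c\deg y}M_0(dy)\le2e^{c(n_0+1)}\int e^{a^2/4}\gamma_1(a)\,da<\infty.$$

Define

$$F_1=e^{z^2/2}-\sum_{\ell\ge1}N_\ell-\widehat M_0=\int\big(e^{az}-\mathcal T_{n(a)}e^{az}\big)f(a)\,da.$$

We have $|e^{az}|\le e^{8a^2}e^{|z|^2/32}$. Apply Lemma 3.1(b) with $\delta=\Delta=\frac1{32}$, together with (3.1). For an absolute constant $C$, this gives

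$$\|F_1/z\|_{R_0,\delta_1}\le Ce^{-48cn_0}\int e^{8a^2-12a^2}\gamma_1(a)\,da.$$

Thus $F_1\in\mathcal R_1$ for some $n_0$ depending only on $c$.

Apply Proposition 3.1 successively to obtain measures $M_\ell$ and errors $F_{\ell+1}=F_\ell+N_\ell-\widehat M_\ell$. For fixed $z$ and $\theta\in[0,1]$,

$$|F_\ell|\le\eta_\ell\big(|z|+|z|^{J_\ell}\big)e^{|z|^2/8}\to0.$$

By monotone convergence, $M=\sum_{\ell\ge0}M_\ell$ satisfies $\widehat M=e^{z^2/2}$ for real $z$. So $M$ is a probability measure with marginals $\mathcal N(0,2)$, and $\int e^{c\deg y}M(dy)$ is bounded in terms of $c$. Take $P=\sigma y+\xi$ with $y\sim M$. Every object in the construction is given by an explicit formula in $(\xi,\sigma)$, which yields the Borel dependence. ∎

## 4. The Energy of a Robust Control

We now assume the following.

**(A)** $A(\theta)=A_0+\theta A_1$ with $A_1$ invertible, and $B$ is constant of rank $d$.

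The columns of $A(\theta)^kB$ then span all vector polynomials, so (C) holds; compare [9, Theorem 1]. Formula (1.2) defines $X(t_f,\theta)$ and $Y(t_f,\theta)$ for all complex $\theta$. We measure the energy through

$$\Lambda(r)=\frac{\log(r+16)}{\log\log(r+16)},\qquad r\ge0.$$

**Theorem 4.1.** *Assume (A), and let $\mu_0$ have a finite moment of some positive order.*

*(i) Let $\mu_f=\lambda*\mathcal N(0,\Sigma_f)$, where $\Sigma_f$ is positive definite and the probability measure $\lambda$ has a finite moment of some positive order. For every $c>0$ there is a robust control with*

$$\mathbb E\,e^{c\Lambda(\mathcal E)}<\infty. \tag{4.1}$$

*(ii) Let $\int e^{a|x|}\mu_f(dx)<\infty$ for some $a>0$. If one robust control satisfies (4.1) for every $c>0$, then $Y(t_f,\theta)$ converges in law to $\mu_f$ as $\theta\to+\infty$ and as $\theta\to-\infty$. This is impossible when $\mu_f$ has a density and $A_1$ has an eigenvalue off the imaginary axis.*

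**Remark 4.1.** Both parts apply to nondegenerate Gaussians and their finite mixtures. By Markov's inequality, (4.1) gives $\mathbb P(\mathcal E>r)=O(r^{-c/\log\log r})$. Conversely, this tail bound for all $c$ gives (4.1) for all $c$. So does $\mathbb E\,\mathcal E^\alpha<\infty$ for a single $\alpha>0$. The limit in (ii) is determined by the uncontrolled system, so at most one target is exceptional.

**Remark 4.2.** The proof of (ii) does not use that $u$ is adapted to $(x_0,W)$. By Föllmer's representation [5], a law of $(x_0,Z)$ with first marginal $\mu_0$ and finite entropy relative to the law of $(x_0,W)$ arises from a drift of finite expected energy. Under the moment assumptions of (ii) and outside the exceptional case, every path law meeting the robust constraints therefore has infinite relative entropy.

### 4.1. Proof of Theorem 4.1

Both parts rest on the fact that a terminal curve of degree $n$ corresponds to an energy whose logarithm has order $n\log n$.

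We use two elementary estimates. First, $x/\log x$ is increasing and subadditive for $x>e$. Hence $\Lambda$ is increasing, and for all $c,\alpha>0$,

$$\max\{\Lambda(r+r'),\Lambda(rr')\}\le\Lambda(r)+\Lambda(r'),\qquad e^{c\Lambda(r)}\le C_{c,\alpha}(1+r^\alpha). \tag{4.2}$$

Second, expansion in Legendre polynomials shows that a vector polynomial $P=\sum_{k\le n}p_k\theta^k$ satisfies

$$\sum_k|p_k|\le C^{n+1}\|P\|_2, \tag{4.3}$$

where $\|\cdot\|_2$ is the norm of $L^2[0,1]$.

*Proof of (i).* We may assume $c\ge1$. Choose $\alpha\in(0,1]$ such that $\mu_0$ and $\lambda$ have finite moments of order $\alpha$. Let $R$ be the radius in Theorem 3.1 for the exponent $10c$, and put $R'=Re^{10c/\alpha}$.

**Step 1: a short final interval.** Choose vectors $v_1,\dots,v_{d(d+1)/2}$ such that the matrices $v_iv_i^{\mathrm T}$ form a basis of the symmetric matrices. After a linear change of these vectors, $\sum_iv_iv_i^{\mathrm T}=\Sigma_f$.

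For $0<h<t_f$, let $\chi\ge0$ be a standard Gevrey bump supported in $(0,h)$, with integral one and $\|\chi^{(k)}\|_\infty\le C_h^{k+1}(k+1)^{2k}$. Put

$$g(\theta)=\int_0^he^{A(\theta)s}\chi(s)\,ds,\qquad V(\theta)=\epsilon\int_0^he^{A(\theta)s}BB^{\mathrm T}e^{A(\theta)^{\mathrm T}s}ds.$$

As $h\to0$, we have $g\to I$ and $V\to0$ uniformly on $|\theta|\le2R'$. Fix $h$ so small that on this disc $g$ is invertible and

$$\Sigma:=g^{-1}(\Sigma_f-V)g^{-\mathrm T}=\sum_i\sigma_i^2\,v_iv_i^{\mathrm T},$$

with real holomorphic $\sigma_i$ satisfying $|\sigma_i-1|\le\frac12$. On $[0,t_f-h]$, use the control of Lemma 2.1. It provides $x^\circ$ and $U$.

**Step 2: drawing a polynomial.** Use $U$ to draw $x_f\sim\lambda$. Put

$$\xi=g^{-1}(x_f-x^\circ),\qquad\xi_i=v_i^{\mathrm T}\Sigma_f^{-1}\xi,\qquad S=2+\max_i\sup_{|\theta|\le R'}|\xi_i(\theta)|.$$

Then $\xi=\sum_i\xi_iv_i$. Also $S\le C(1+|x_0|+|x_f|+\sup|W|)$, so $\mathbb ES^\alpha<\infty$.

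The Taylor polynomial of $\xi_i$ of degree $\lceil\frac{\alpha}{10c}\log S\rceil$ leaves a remainder of modulus at most $1$ on $|\theta|\le R$. Apply Theorem 3.1 to this remainder and $\sigma_i$, and add the Taylor polynomial back. Draw the resulting polynomials $P_i$ independently given $(x^\circ,x_f)$.

Put $P=\sum_iP_iv_i$ and $N=\deg P$. Given $(x^\circ,x_f)$, we have $P(\theta)\sim\mathcal N(\xi(\theta),\Sigma(\theta))$ for $\theta\in[0,1]$. The conditional expectations of $e^{10cN}$ and $\|P\|_2^2$ are at most $CS^\alpha$ and $CS^2$. Consequently,

$$\mathbb E\,e^{10cN}<\infty,\qquad\mathbb E\|P\|_2^\alpha<\infty. \tag{4.4}$$

**Step 3: the input.** For $f\in C_c^\infty((0,h);\mathbb R^d)$, let $Df=-A_1^{-1}f'-A_0A_1^{-1}f$. Integration by parts gives

$$\int_0^he^{A(\theta)s}Df(s)\,ds=\theta\int_0^he^{A(\theta)s}f(s)\,ds.$$

Write $P=\sum_kp_k\theta^k$, and set

$$u(t_f-s)=B^{\mathrm T}(BB^{\mathrm T})^{-1}\sum_{k=0}^ND^k(\chi p_k)(s),\qquad0\le s\le h.$$

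This input is $\mathcal F_{t_f-h}$-measurable and contributes $g(\theta)P(\theta)$ to the terminal state. The noise after time $t_f-h$ contributes an independent $\mathcal N(0,V(\theta))$ vector.

Given $(x^\circ,x_f)$, the state $X(t_f,\theta)$ is therefore Gaussian, with mean $x^\circ+g\xi=x_f$ and covariance $g\Sigma g^{\mathrm T}+V=\Sigma_f$. So $u$ is robust.

By the derivative bounds on $\chi$ and (4.3),

$$\mathcal E\le\big(C(N+1)\big)^{4(N+1)}\big(1+\|P\|_2^2\big).$$

Since $\Lambda\big((Cn)^{4n}\big)/n\to4$, estimate (4.2) gives

$$\Lambda(\mathcal E)\le C'+5N+\Lambda\big(1+\|P\|_2^2\big).$$

Now (4.1) follows from (4.2), (4.4) and the Cauchy–Schwarz inequality. ∎

*Proof of (ii).* Abbreviate the terminal states to $X(\theta)$ and $Y(\theta)$. We first extend the constraint to all real $\theta$, and then show that the control has no effect at infinity.

**Step 1: continuation of the moments.** Put $S=1+|x_0|+\sup|Z|$. Then $S\le C(1+|x_0|+\sup|W|+\mathcal E)$. By (4.2) and Hölder's inequality, $\mathbb Ee^{c\Lambda(S)}<\infty$ for all $c$.

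Integration by parts in (1.2) gives $|X(\theta)|\le C_0Se^{\kappa|\theta|}$ on $\mathbb C$, with deterministic constants. For $k\ge1$, the $k$th Taylor coefficient of $X$ is therefore at most $C_0S(e\kappa/k)^k$ in norm.

Fix $R\ge1$, and put $N=n_0+\lceil2\Lambda(S)\rceil$. For a sufficiently large deterministic $n_0$,

$$\sum_{k>N}C_0S\Big(\frac{e\kappa R}k\Big)^k\le SN^{-3N/4}\le1.$$

The Taylor polynomial of degree $N$ is thus within $1$ of $X$ on $|\theta|\le R$. Applying (4.3) to it, we obtain

$$\sup_{|\theta|\le R}|X(\theta)|\le1+(CR)^{N+1}\big(1+\|X\|_2\big).$$

The variable $N$ has all exponential moments. The norm $\|X\|_2$ has all moments, because $X(\theta)\sim\mu_f$ on $[0,1]$. Hence the supremum on the left has all moments.

Every mixed moment of the coordinates of $X(\theta)$ is therefore an entire function of $\theta$. It is constant on $[0,1]$, and so it is constant everywhere. A law with an exponential moment is determined by its moments. We conclude that

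$$X(\theta)\sim\mu_f\qquad\text{for every }\theta\in\mathbb R. \tag{4.5}$$

**Step 2: the limit at infinity.** Take real $\theta_n$ with $|\theta_n|\to\infty$ and unit vectors $v_n\in\mathbb R^d$. Put $\varphi_n(s)=e^{A(\theta_n)^{\mathrm T}s}v_n$. In $L^2([0,t_f];\mathbb R^d)$,

$$v_n^{\mathrm T}\big(X(\theta_n)-Y(\theta_n)\big)=\langle\varphi_n,Bu(t_f-\cdot)\rangle.$$

For $f\in C_c^\infty((0,t_f);\mathbb R^d)$ and large $n$, integration by parts gives

$$|\langle\varphi_n,f\rangle|\le\|A(\theta_n)^{-1}\|\,\|f'\|\,\|\varphi_n\|.$$

Since $A_1$ is invertible, $\|A(\theta_n)^{-1}\|\to0$. Hence $\varphi_n/\|\varphi_n\|$ tends weakly to zero, and

$$v_n^{\mathrm T}\big(X(\theta_n)-Y(\theta_n)\big)/\|\varphi_n\|\to0\quad\text{almost surely.} \tag{4.6}$$

Suppose that $\|\varphi_n\|\to\infty$ along a subsequence. By (4.5) and (4.6), the variable $v_n^{\mathrm T}Y(\theta_n)/\|\varphi_n\|$ would tend to zero in probability along it. Given $x_0$, however, this variable is Gaussian with variance $\epsilon\|B^{\mathrm T}\varphi_n\|^2/\|\varphi_n\|^2$. That variance is bounded below because $B$ has rank $d$, which is a contradiction.

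So $\|\varphi_n\|$ is bounded. Taking coordinate vectors for $v_n$ in (4.6) gives $X(\theta_n)-Y(\theta_n)\to0$ almost surely. By (4.5), $Y(\theta_n)$ converges in law to $\mu_f$.

**Step 3: an eigenvalue off the imaginary axis.** Suppose that $A_1$ has such an eigenvalue. Since $A(\theta)/\theta\to A_1$, there are real $\theta_n$ with $|\theta_n|\to\infty$ for which $A(\theta_n)$ has an eigenvalue with real part tending to $-\infty$. Let $w_n\in\mathbb C^d$ be corresponding unit left eigenvectors, and pass to a subsequence with $w_n\to w$.

By (1.2), $w_n^*Y(\theta_n)\to0$ in probability. Hence $\mu_f$ is carried by the proper subspace $\{x\in\mathbb R^d:w^*x=0\}$ and has no density. ∎

## 5. Examples

**Example 5.1.** The scalar ensemble of [2] is

$$dX(t,\theta)=\big(-\theta X(t,\theta)+u(t)\big)dt+\sqrt\epsilon\,dW(t).$$

By Theorem 2.1, a law can be imposed on all its members exactly when that law has a lower semicontinuous density.

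The marginals used in [2] have densities that are continuous on $[0,1]$ and zero outside it. Setting these densities to zero at the endpoints makes them lower semicontinuous, so a robust control exists. Since $A_1=-1$, Theorem 4.1(ii) shows that every such control has $\mathbb E\,\mathcal E^\alpha=\infty$ for all $\alpha>0$.

If instead $\mu_0=\mu_f=\mathcal N(0,1)$, then each exponent $c$ in (4.1) is achieved by some robust control, and no robust control achieves them all.

**Example 5.2.** The planar ensemble of [2] has

$$A(\theta)=\begin{bmatrix}0&-\theta\\ \theta&0\end{bmatrix},\qquad B=I.$$

The law of $Y(t_f,\theta)$ is obtained by rotating $\mu_0$ through the angle $\theta t_f$ and convolving with $\mathcal N(0,\epsilon t_fI)$. It is periodic in $\theta$, so it converges at infinity only if it is constant.

Suppose that $\mu_0$ has a moment of positive order and $\mu_f$ has an exponential moment. By Theorem 4.1(ii), a robust control of finite expected energy exists if and only if $u=0$ is already robust. With almost surely finite energy, every lower semicontinuous density can be reached.

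## 6. Conclusion and future work

Under uniform ensemble controllability, one feedforward control can give all members the same lower semicontinuous terminal density. For affine ensembles satisfying (A), initial laws with a moment of positive order and nonexceptional Gaussian targets, the energy tails $r^{-c/\log\log r}$ mark the boundary of what is possible.

Three cases remain open. For $d\ge2$ we have only a sufficient condition on the target. For compactly supported targets the obstruction of Theorem 4.1(ii) applies, but we have not proved a matching upper bound. Finally, the energy scale is undetermined for ensembles that satisfy (C) with fewer inputs than states.
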